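# Logarithmic Regret without Eigenstructure in Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line classification in a taxonomy when an adaptive adversary picks the instances in the unit ball of a Hilbert space and each node label follows a linear or logistic model. Even for one node and a constant margin, the known regret bounds of efficient algorithms either grow polynomially with the number $T$ of rounds or depend on the dimension or the spectrum of the data.

We give a deterministic polynomial-time algorithm with neither drawback. If the model parameters have norm at most $B$, then with high probability all but $O(B^2\varepsilon^{-4}\ln T)$ of its probability estimates at a node are $\varepsilon$-accurate, for every $\varepsilon$ at once. For one node with margin $\Delta$, the regret against the Bayes classifier is $O(B^2\Delta^{-3}\ln T)$. We prove that this is optimal up to a constant factor, whereas regularized least squares suffers regret $\Omega(T^{1/3})$ however it is tuned. For a taxonomy we obtain logarithmic regret against the Bayes optimal classifier for the H-loss, under a margin condition and with arbitrary dependence among siblings. General smooth links cost one more logarithmic factor.

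**Keywords:** on-line learning, hierarchical classification, logistic model, dimension-free regret, adaptive adversary, defensive forecasting.

## 1. Introduction

Cesa-Bianchi, Gentile, and Zaniboni (2006a) studied the on-line prediction of multilabels that are unions of paths in a forest. They introduced the H-loss and analyzed H-RLS, an algorithm that keeps a regularized least-squares estimator at each node. For linear label noise and any instance sequence fixed in advance, they proved a regret bound of order

$$\sum_{i}\frac{C_i}{\Delta_i^2}\;\mathbb E\sum_j\ln(1+\lambda_{i,j}). \tag{1}$$

Here $C_i$ is the size of the subtree at node $i$, $\Delta_i$ is the smallest margin at $i$, and the $\lambda_{i,j}$ are the eigenvalues of the Gram matrix of the instances seen by $i$. They left three problems open: competing with the Bayes optimal classifier, allowing dependent siblings, and using logistic models at the nodes.

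A more basic question lies behind these. Bound (1) is logarithmic in $T$ only when the data are effectively low-dimensional. Text and kernel features need not be, and on nearly orthogonal instances (1) is linear in $T$. Can an efficient learner have logarithmic regret with no condition on the spectrum?

To our knowledge, this has been open even for a single node. Later analyses cover adaptive adversaries (Dekel et al., 2012), generalized linear models (Agarwal, 2013), kernels (Jézéquel et al., 2019), and logistic models of large norm (Foster et al., 2018; Di Gennaro et al., 2026). Their logarithmic bounds all involve the dimension or the spectrum. Gradient descent is dimension-free, but its bounds have order $\sqrt T$ (Cesa-Bianchi et al., 1996). Ben-David et al. (2009) obtain logarithmic regret under bounded noise, but in our setting their method aggregates $T^{\Theta(B^2/\Delta^2)}$ experts. The efficient margin algorithms for the broader Massart models have polynomial rates (Diakonikolas et al., 2024; Chandrasekaran et al., 2025).

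There are two reasons to expect a negative answer. First, the cumulative squared error of any probability forecaster is $\Omega(\sqrt T)$ in the worst case. The standard example repeats each of $\sqrt T$ orthogonal instances $\sqrt T$ times, with margins of order $\pm T^{-1/4}$. So the usual route through the regret for the square or logarithmic loss is closed. Second, under random classification noise fast rates appear to be computationally out of reach. Diakonikolas et al. (2023) show that efficient statistical query learners of margin halfspaces need sample size quadratic in the inverse excess risk, although a nearly linear size suffices statistically.

We show that the answer is nevertheless positive for linear and logistic noise. Our contributions are the following.

1. We give a polynomial-time forecaster that makes $O(B^2\varepsilon^{-4}\ln T)$ errors of size $\varepsilon$, in any dimension and against an adaptive adversary (Theorem 4). On i.i.d. data it learns margin halfspaces with logistic noise at the fast rate (Remark 7).
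2. We use it to obtain dimension-free logarithmic regret against the Bayes optimal classifier for the H-loss, with logistic nodes and dependent siblings (Theorem 5). This addresses the three problems above together.
3. We prove that the one-node bound is optimal among all algorithms, efficient or not, and that least squares cannot attain it (Theorems 12 and 13).

The analysis rests on a gradient descent pass that runs *backwards* in time. An adversary can align an instance with the noise in earlier labels, but not with the noise in later ones. The backward pass cannot be used to predict, since it needs the future. Its output at each past instance, however, is a sum with predictable weights, and a forecaster can keep all these sums small as they accumulate.

Several ingredients are borrowed. Neutralizing a set of gamblers is the defensive forecasting of Vovk et al. (2005). Our predictable weights are of the kind used by Deshpande et al. (2018) to debias adaptive least squares, and Jain et al. (2021) use reverse-order gradient descent to decouple noise in system identification. Our weighting of logistic examples is that of Fithian and Hastie (2014). What we add is an inequality coupling the backward pass to a forward one (Lemma 11), and an argument across accuracy scales that absorbs the nonlinearity of the link.

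Sections 2 to 4 set up the notation, the data model, and the reference classifier. Section 5 presents the algorithm and Section 6 analyzes it. Section 7 contains the lower bounds and Section 8 some open problems.

## 2. Notation

Instances are vectors $\boldsymbol x$ with $\|\boldsymbol x\|\le1$ in a real Hilbert space. We write $\{\phi\}$ for the indicator of a predicate $\phi$, and $[a]_R$ for the point of $[-R,R]$ nearest to $a$.

A *taxonomy* $G$ is a forest on $\{1,\dots,N\}$. The parent, children, and ancestors of $i$ are $\mathrm{par}(i)$, $\mathrm{child}(i)$, and $\mathrm{anc}(i)$. The subtree rooted at $i$, including $i$, is $\mathrm{sub}(i)$. A multilabel $\boldsymbol v\in\{0,1\}^N$ *respects* $G$ if $v_i\le v_{\mathrm{par}(i)}$ for all $i$, with the convention $v_{\mathrm{par}(i)}=1$ at the roots. Given costs $c_i>0$, the H-loss is

$$\ell_H(\widehat{\boldsymbol y},\boldsymbol v)=\sum_{i=1}^N c_i\,\{\widehat y_i\ne v_i\ \wedge\ \widehat y_j=v_j\text{ for all }j\in\mathrm{anc}(i)\}.$$

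We put $C_i=\sum_{j\in\mathrm{sub}(i)}c_j$.

## 3. The label model

Fix $B\ge1$, a known link $\sigma:[-B,B]\to[0,1]$, and unknown vectors $\boldsymbol u_i$ with $\|\boldsymbol u_i\|\le B$. In round $t$ the adversary chooses $\boldsymbol x_t$ using the entire past and any side information. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on everything up to and including this choice. The learner predicts $\widehat{\boldsymbol y}_t$ and then observes a random multilabel $\boldsymbol V_t$ that respects $G$ and satisfies

$$\mathbb P_t(V_{i,t}=1)=p_{i,t}\,\mathbb P_t(V_{\mathrm{par}(i),t}=1),\qquad p_{i,t}=\sigma(\boldsymbol u_i^\top\boldsymbol x_t). \tag{2}$$

Nothing else is assumed about the joint law of $\boldsymbol V_t$. We let $\pi_{i,t}=\mathbb P_t(V_{\mathrm{par}(i),t}=1)=\prod_{j\in\mathrm{anc}(i)}p_{j,t}$.

We need a link for which a suitably weighted residual measures the error in the margin, up to higher-order terms.

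**Definition 1** *Let $\kappa\ge1$ and $m\in\{2,3\}$. The link $\sigma$ is $(\kappa,m)$-regular if there are a weight $\omega(\widehat\theta,v)\in[0,1]$, a residual $r(\widehat\theta,v)$, and a function $g(\theta,\widehat\theta)\in[-2,2]$ with the following properties. For $\theta,\widehat\theta\in[-B,B]$, let $V$ be Bernoulli with mean $\sigma(\theta)$, and write $e=\theta-\widehat\theta$, $g=g(\theta,\widehat\theta)$, and $\overline\omega=\mathbb E\,\omega(\widehat\theta,V)$. Then*

- (R1) $|r(\widehat\theta,v)|\le2\omega(\widehat\theta,v)$ *for $v=0,1$, and* $\mathbb E\,r(\widehat\theta,V)=\overline\omega g$;
- (R2) $ge\ge0$, $|g|\le\kappa|e|$, *and* $|e-g|\le\kappa|g|^m$ *whenever* $|g|\le1/\kappa$;
- (R3) $|\sigma(\theta)-\sigma(\widehat\theta)|\le\kappa\,\overline\omega\,|g|$.

The next lemma is proven in the appendix. Note that for the logistic link $\kappa$ does not depend on $B$.

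**Lemma 2** *The linear link $\sigma(\theta)=(1+\theta)/2$, with $B=1$, is $(1,3)$-regular. So is the logistic link $\sigma(\theta)=1/(1+\exp(-\theta))$, for every $B$. More generally, let $\varphi=\ln(\sigma/(1-\sigma))$. If $1\le\varphi'\le Q$ and $\varphi'$ is $Q$-Lipschitz on $[-B,B]$, then $\sigma$ is $(3Q^3,2)$-regular.*

## 4. Regret and the Bayes classifier

The Bayes optimal classifier for the H-loss is computed bottom-up (Cesa-Bianchi et al., 2006b). Omitting the index $t$, define

$$H_i=\min\Big(c_ip_i,\ \ c_i(1-p_i)+p_i\!\!\sum_{k\in\mathrm{child}(i)}\!\!H_k\Big),\qquad A_i=c_i(2p_i-1)-p_i\!\!\sum_{k\in\mathrm{child}(i)}\!\!H_k, \tag{3}$$

and set $y_i=y_{\mathrm{par}(i)}\{A_i\ge0\}$. Thus $A_i$ is the difference between the two arguments of the minimum, and $|A_i|$ is the margin of the Bayes decision at $i$. For a single node of unit cost, $A=2p-1$.

**Lemma 3** *Under (2), every $\widehat{\boldsymbol y}$ that respects $G$ satisfies*

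$$\mathbb E_t\,\ell_H(\widehat{\boldsymbol y},\boldsymbol V)-\mathbb E_t\,\ell_H(\boldsymbol y,\boldsymbol V)=\sum_{i=1}^N\pi_i\,\widehat y_{\mathrm{par}(i)}\,|A_i|\,\big\{\widehat y_i\ne\{A_i\ge0\}\big\}.$$

**Proof.** Node $i$ is charged exactly when $\widehat y_{\mathrm{par}(i)}=V_{\mathrm{par}(i)}=1$ and $\widehat y_i\neq V_i$. By (2) and linearity of expectation, $\mathbb E_t\,\ell_H(\widehat{\boldsymbol y},\boldsymbol V)$ is the sum over the roots of $S_i$, where $S_i=c_ip_i$ if $\widehat y_i=0$, and $S_i=c_i(1-p_i)+p_i\sum_{k\in\mathrm{child}(i)}S_k$ otherwise. In both cases

$$S_i-H_i=|A_i|\big\{\widehat y_i\ne\{A_i\ge0\}\big\}+\widehat y_i\,p_i\sum_{k\in\mathrm{child}(i)}(S_k-H_k).$$

Unrolling this recursion shows that the sum over the roots of $S_i-H_i$ is the right-hand side of the lemma. That expression vanishes for $\widehat{\boldsymbol y}=\boldsymbol y$, and the claim follows. □

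Predictions that do not respect $G$ give no advantage (Cesa-Bianchi et al., 2006a, Lemma 1, whose proof works node by node and so allows costs). Hence $\boldsymbol y$ is Bayes optimal even when siblings are dependent. The *regret* of a learner is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\ell_H(\widehat{\boldsymbol y}_t,\boldsymbol V_t)-\ell_H(\boldsymbol y_t,\boldsymbol V_t)\big).$$

## 5. A dimension-free learning algorithm

We first describe the forecaster for one node, which we call PROBE, and drop the node index. Given $T\ge2$ and $\delta\in(0,1)$, let

$$K=\lceil\tfrac14\log_2T\rceil,\qquad M=K(2T+1),\qquad L=2\ln\frac{3M}\delta,\qquad \Lambda=\begin{cases}2&\text{if }m=3,\\K&\text{if }m=2,\end{cases}$$

$$\rho_k=\frac{2^{-k}}{2\kappa^2},\qquad\tau_k=\frac{\rho_k}{4\kappa},\qquad\eta_k=\frac{\tau_k^2}{80L},\qquad\alpha=\frac1{2^{14}\kappa^6B^2\Lambda},\qquad R=\frac1{16\alpha}.$$

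PROBE simulates $M$ gamblers who bet on its own residuals. At each scale $k=1,\dots,K$ there are two kinds.

- One *anchor* holds a vector $\boldsymbol w_{k,t}$, trained by gradient descent to imitate the margins predicted by PROBE. It bets that any departure from this vector is a mistake.
- For each round $s\le T$, two *probes* share a vector $\boldsymbol z_{k,s,t}$, defined for $t>s$. This vector starts at $\boldsymbol x_s$ and is shrunk along each later instance. The probes bet that residuals are positively, or negatively, correlated with it.

---

**Algorithm PROBE.**

**Initialization:** $\boldsymbol w_{k,1}=\boldsymbol 0$ for all $k$. Every gambler $j$ has capital $W_{j,1}=1$.

**For** $t=1,\dots,T$ **do**

1. Observe $\boldsymbol x_t$. As a function of a candidate margin $a$, the bet $b_{j,t}(a)$ is
   - $\alpha\big([\boldsymbol w_{k,t}^\top\boldsymbol x_t]_R-a\big)$ for the anchor of scale $k$;
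   - $\pm\frac{\tau_k}{40}\,\boldsymbol z_{k,s,t}^\top\boldsymbol x_t$ for the two probes $(k,s)$ if $s<t$, and $0$ if $s\ge t$.
2. Let $a_t$ be the zero of the strictly decreasing affine function $\Phi_t(a)=\sum_jW_{j,t}\,b_{j,t}(a)$. Output $\widehat\theta_t=[a_t]_B$ and $\widehat p_t=\sigma(\widehat\theta_t)$.
3. Observe $V_t$. Let $\omega_t=\omega(\widehat\theta_t,V_t)$, $r_t=r(\widehat\theta_t,V_t)$, and $b_{j,t}=b_{j,t}(\widehat\theta_t)$. For all $j$, all $k$, and all $s<t$, set

$$\begin{aligned}W_{j,t+1}&=W_{j,t}(1+b_{j,t}r_t),\\ \boldsymbol w_{k,t+1}&=\boldsymbol w_{k,t}+\eta_k\omega_t\,(\widehat\theta_t-\boldsymbol w_{k,t}^\top\boldsymbol x_t)\,\boldsymbol x_t,\\ \boldsymbol z_{k,s,t+1}&=(I-\eta_k\omega_t\boldsymbol x_t\boldsymbol x_t^\top)\,\boldsymbol z_{k,s,t},\qquad\boldsymbol z_{k,t,t+1}=\boldsymbol x_t.\end{aligned}$$

*Figure 1: The forecaster for one node.*

---

Since $\|\boldsymbol z_{k,s,t}\|\le1$ and $\alpha(R+B)\le1/8$, every bet satisfies $|b_{j,t}|\le1/8$. In particular, capitals remain positive. In $\mathbb R^d$, round $t$ takes $O(td\ln T)$ arithmetic operations. In dual variables it takes $O(t)$ kernel evaluations and $O(t^2\ln T)$ operations. Neither cost depends on $B$ or on any margin.

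The hierarchical algorithm, H-PROBE, runs one copy of PROBE at each node, with $\delta=1/T$. In round $t$ every copy performs steps 1 and 2 and reports $\widehat p_{i,t}$. The prediction $\widehat{\boldsymbol y}_t$ is computed from (3) with $\widehat p_{i,t}$ in place of $p_{i,t}$. As in H-RLS, the copy at $i$ is updated only if $V_{\mathrm{par}(i),t}=1$. Otherwise it discards the round.

## 6. Analysis

Our main result concerns one node, with $p_t=\sigma(\boldsymbol u^\top\boldsymbol x_t)$.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $\sigma$ be $(\kappa,m)$-regular, let $\|\boldsymbol u\|\le B$, and let the instances be chosen by any adaptive adversary. With probability at least $1-\delta$, PROBE satisfies, for all $\varepsilon\in(0,1]$,*

$$\sum_{t=1}^T(\widehat p_t-p_t)^2\,\{|\widehat p_t-p_t|\ge\varepsilon\}\ \le\ C\kappa^9B^2\Big(\frac1{\varepsilon^2}+\Lambda\Big)\ln\frac T\delta .$$

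*For the linear and logistic links, $\kappa=1$ and $\Lambda=2$.*

**Theorem 5** *Let $\sigma$ be $(\kappa,m)$-regular and put $\Gamma=C'\kappa^9\Lambda B^2\ln T$, for a suitable absolute constant $C'$. For every taxonomy, all costs, every adversary obeying (2), and all $\Delta_i\in(0,C_i]$, H-PROBE satisfies*

$$\mathrm{Reg}_T\le\sum_{i=1}^N\Bigg(\frac{2^{12}\,\Gamma\,C_i^4}{\Delta_i^3}+\Delta_i\,\mathbb E\sum_{t=1}^T\pi_{i,t}\{|A_{i,t}|<\Delta_i\}\Bigg).$$

We draw some consequences before giving the proofs.

**Remark 6** The algorithm does not know the $\Delta_i$. If $|A_{i,t}|\ge\Delta_i$ in all rounds, the second term vanishes. For one linear or logistic node this gives regret $O(B^2\Delta^{-3}\ln T)$. With no margin at all, and $T\ge\Gamma$, the choice $\Delta_i=C_i(\Gamma/T)^{1/4}$ gives regret $O(\Gamma^{1/4}T^{3/4}\sum_iC_i)$.

**Remark 7** Suppose the examples are i.i.d. with logistic labels, $\|\boldsymbol u\|\le1/\gamma$, and $|\boldsymbol u^\top\boldsymbol x|\ge1$ almost surely. This is a halfspace with geometric margin $\gamma$, whose labels may be flipped with constant probability. By Theorem 5, the rule held by PROBE in a uniformly random one of $n$ rounds has expected excess risk $O(\ln n/(\gamma^2n))$. So $\widetilde O(1/(\gamma^2\varepsilon))$ examples suffice for excess risk $\varepsilon$, in polynomial time and under any such distribution. The $1/\varepsilon^2$ barrier for random classification noise therefore does not extend to logistic noise.

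**Remark 8** For $|a|\le1$ we have $a^4\le16^{-K}+\sum_{k=1}^K4^{1-k}a^2\{|a|\ge2^{-k}\}$. On the event of Theorem 4 this gives

$$\sum_{t=1}^T(\widehat p_t-p_t)^4=O\big(\kappa^9B^2\ln T\,\ln(T/\delta)\big).$$

The squared errors may be forced to add up to $\sqrt T$, but the fourth powers add up to a polylogarithm.

**Remark 9** To compare directly with (1), take as reference the top-down rule that tests $p_{i,t}\ge1/2$, and predict top-down by testing $\widehat p_{i,t}\ge1/2$. A node charged to us but not to the reference lies in the subtree of some $i$ with $V_{\mathrm{par}(i),t}=1$ at which the two tests disagree. If $|2p_{i,t}-1|\ge\Delta_i$, such a disagreement forces $|\widehat p_{i,t}-p_{i,t}|\ge\Delta_i/2$. By (13) below, the regret is then at most $16\Gamma\sum_iC_i/\Delta_i^4$. For the linear link, this replaces the sum over eigenvalues in (1) by $O(\Delta_i^{-2}\ln T)$.

**Proof of Theorem 4.** Write

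$$\theta_t=\boldsymbol u^\top\boldsymbol x_t,\qquad e_t=\theta_t-\widehat\theta_t,\qquad g_t=g(\theta_t,\widehat\theta_t),\qquad h_t=e_t-g_t,\qquad\overline\omega_t=\mathbb E_t\,\omega_t .$$

All the probability we need is in the following lemma, proven in the appendix.

**Lemma 10** *With probability at least $1-\delta$, the following hold for all $n\le T$, all gamblers $j$, and all scales $k$:*

$$\sum_{t\le n}\omega_tb_{j,t}g_t\le L+20\sum_{t\le n}\omega_tb_{j,t}^2, \tag{4}$$

$$\sum_{t\le T}\overline\omega_tg_t^2\{|g_t|\ge\rho_k\}\le2\sum_{t\le T}\omega_tg_t^2\{|g_t|\ge\rho_k\}+4L. \tag{5}$$

From now on we work on this event. Fix $n\le T$ and assume that

$$\|\boldsymbol w_{k,t}\|\le R\quad\text{for all $k$ and all }t\le n. \tag{6}$$

This is true for $n=1$. Step 4 shows that it carries over from $n$ to $n+1$.

For real sequences, let $\langle f,f'\rangle=\sum_{t\le n}\omega_tf_tf'_t$ and $\|f\|_\omega^2=\langle f,f\rangle$. Let $\psi(g)=g^2\min(1,|g|/\rho_0)^{2m-2}$, and define

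$$F_k=\sum_{t\le n}\omega_tg_t^2\{|g_t|\ge\rho_k\},\qquad\Psi=\sum_{t\le n}\omega_t\psi(g_t),\qquad U=\frac L\alpha.$$

We will bound each $F_k$ in terms of $\Psi$, and then $\Psi$ in terms of the $F_k$.

The quantity $\Psi$ controls the nonlinearity. If $|g_t|\le\rho_0$, then (R2) gives $h_t^2\le\kappa^2\rho_0^{2m-2}\psi(g_t)\le\psi(g_t)/(4\kappa^2)$. If $|g_t|>\rho_0$, then $\psi(g_t)\ge\rho_0^2$, while $|h_t|\le\max(|e_t|,|g_t|)\le2B$ because $e_t$ and $g_t$ have the same sign. Hence

$$\sum_{t\le n}\omega_th_t^2\{|g_t|\le\rho_0\}\le\frac\Psi{4\kappa^2},\qquad\|h\|_\omega^2\le16\kappa^4B^2\,\Psi. \tag{7}$$

For Steps 1 to 3, fix a scale $k$ and omit it from $\eta,\tau,\rho,\boldsymbol w,\boldsymbol z$. Define

$$\xi_t=\widehat\theta_t-\boldsymbol w_t^\top\boldsymbol x_t,\qquad\nu_s=\eta\sum_{s<t\le n}\omega_t\,(\boldsymbol z_{s,t}^\top\boldsymbol x_t)\,g_t,\qquad\beta_s=g_s-\nu_s .$$

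The number $\nu_s$ is the prediction at $\boldsymbol x_s$ of gradient descent run on the targets $g_n,g_{n-1},\dots,g_{s+1}$, in that order. The next lemma, also proven in the appendix, couples this backward pass with the forward pass of the anchor.

**Lemma 11** *For every realization of the process,*

$$\langle\beta,e-\nu\rangle-\frac\eta2\|\beta\|_\omega^2\le\frac{B^2}{2\eta}-\langle\xi,g\rangle, \tag{8}$$

$$\frac34\|\xi\|_\omega^2+\frac{\|\boldsymbol u-\boldsymbol w_{n+1}\|^2}{2\eta}\le\frac{B^2}{2\eta}-\langle\xi,e\rangle. \tag{9}$$

*Step 1: the probes keep $\nu$ uniformly small.* The update of $\boldsymbol z$ gives

$$\|\boldsymbol z_{s,t+1}\|^2\le\|\boldsymbol z_{s,t}\|^2-\eta\omega_t(\boldsymbol z_{s,t}^\top\boldsymbol x_t)^2,$$

so $\sum_{t>s}\omega_t(\boldsymbol z_{s,t}^\top\boldsymbol x_t)^2\le1/\eta$. Applying (4) to the two probes of round $s$,

$$\frac\tau{40\eta}|\nu_s|\le L+20\Big(\frac\tau{40}\Big)^2\frac1\eta=2L.$$

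Since $\eta=\tau^2/(80L)$, we obtain $|\nu_s|\le\tau$ for all $s\le n$.

*Step 2: the anchor controls $\langle\xi,g\rangle$.* By (6), the anchor's bet in round $t\le n$ is $-\alpha\xi_t$. So (4) reads

$$-\langle\xi,g\rangle\le U+20\alpha\|\xi\|_\omega^2 .$$

Also $-\langle\xi,h\rangle\le\frac14\|\xi\|_\omega^2+\|h\|_\omega^2$. Insert both inequalities in (9), using $e=g+h$ and $80\alpha\le1$:

$$\frac14\|\xi\|_\omega^2+\frac{\|\boldsymbol u-\boldsymbol w_{n+1}\|^2}{2\eta}\le\frac{B^2}{2\eta}+U+\|h\|_\omega^2 . \tag{10}$$

Substituting this bound on $\|\xi\|_\omega^2$ back gives

$$-\langle\xi,g\rangle\le\frac{B^2}{2\eta}+2U+80\alpha\|h\|_\omega^2 . \tag{11}$$

*Step 3: one scale.* The left side of (8) is $\sum_{t\le n}\omega_tE_t$, where $E_t=\beta_t(e_t-\nu_t)-\frac\eta2\beta_t^2$.

Suppose $|g_t|\ge\rho=4\kappa\tau$. Then $|\nu_t|\le|g_t|/(4\kappa)$ by Step 1, and by (R2) this is at most $\frac14\min(|g_t|,|e_t|)$. So $\beta_t$ and $e_t-\nu_t$ both have the sign of $g_t$, and

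$$E_t\ge\frac9{16}|g_t||e_t|-\frac\eta2\cdot\frac{25}{16}g_t^2\ge\Big(\frac9{16\kappa}-\eta\Big)g_t^2\ge\frac{g_t^2}{3\kappa}.$$

If instead $|g_t|<\rho$, we use $e_t-\nu_t=h_t+\beta_t$ to get $E_t\ge\beta_th_t+\frac34\beta_t^2\ge-h_t^2/3$.

Summing over $t$ and using (8), (11), and the first part of (7),

$$F_k\le3\kappa\Big(\frac{B^2}{\eta_k}+2U+80\alpha\|h\|_\omega^2\Big)+\frac\Psi4 .$$

By the second part of (7), $240\kappa\alpha\|h\|_\omega^2\le3840\,\kappa^5B^2\alpha\Psi\le\Psi/4$. Therefore

$$F_k\le3\kappa\Big(\frac{B^2}{\eta_k}+2U\Big)+\frac\Psi2,\qquad k=1,\dots,K. \tag{12}$$

*Step 4: all scales together.* Let $\mu_k=4^{-(k-1)(m-1)}$. If $k\ge1$ is the smallest index with $|g_t|\ge\rho_k$, then $\psi(g_t)\le\mu_kg_t^2$. If $|g_t|<\rho_K$, then $\psi(g_t)\le16^{-K}\le1/T$. Hence $\Psi\le1+\sum_{k=1}^K\mu_kF_k$.

We have $\sum_k\mu_k\le4/3$. Since $1/\eta_k=4^{k-1}/\eta_1$ and $1/\eta_1=20480\,\kappa^6L$, we also have

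$$\sum_{k=1}^K\frac{\mu_kB^2}{\eta_k}=\frac{B^2}{\eta_1}\sum_{k=1}^K4^{(k-1)(2-m)}\le\frac{B^2\Lambda}{\eta_1}=\frac54U .$$

Thus (12) yields $\Psi\le1+3\kappa\big(\frac54+\frac83\big)U+\frac23\Psi$. It follows that

$$\Psi\le36\kappa U\qquad\text{and}\qquad F_k\le\frac{3\kappa B^2}{\eta_k}+24\kappa U=O\big(\kappa^7B^2L\,(4^k+\Lambda)\big).$$

We can now close the induction. By (10), (7), and $\eta_kU\le\eta_1U=\frac45B^2\Lambda$,

$$\|\boldsymbol u-\boldsymbol w_{k,n+1}\|^2\le B^2+2\eta_1U\,(1+576\kappa^5B^2)\le925\,\kappa^5B^4\Lambda .$$

So $\|\boldsymbol w_{k,n+1}\|\le32\kappa^3B^2\Lambda\le2^{10}\kappa^6B^2\Lambda=R$. Therefore (6), and with it the bound on $F_k$, holds for $n=T$.

*Step 5: back to probabilities.* Take $n=T$. By (R3) and $\overline\omega_t\le1$,

$$(\widehat p_t-p_t)^2\{|\widehat p_t-p_t|\ge\varepsilon\}\le\kappa^2\,\overline\omega_tg_t^2\{|g_t|\ge\varepsilon/\kappa\}.$$

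Let $k$ be the smallest index in $\{1,\dots,K\}$ with $\rho_k\le\varepsilon/\kappa$, and let $k=K$ if there is none. Either $k=1$ or $\rho_{k-1}>\varepsilon/\kappa$, so $4^k\le4/\varepsilon^2$. Rounds with $\varepsilon/\kappa\le|g_t|<\rho_k$ can exist only if $k=K$, and the sum of $g_t^2$ over them is at most $T\rho_K^2\le4^K$. By (5), the sum in the theorem is at most $\kappa^2(2F_k+4L+4^k)$. Since $L=O(\ln(T/\delta))$, the proof is complete. □

**Proof of Theorem 5.** Let $d_{i,t}=|\widehat p_{i,t}-p_{i,t}|$. Fix $i$, and in each round reveal $V_{\mathrm{par}(i),t}$ after $\boldsymbol x_t$ and before the other labels. The rounds kept by the copy at $i$ are then stopping times. By (2), in each of them $V_{i,t}$ is conditionally Bernoulli with mean $p_{i,t}$. So Theorem 4 applies to this subsequence, padded to length $T$ with zero instances. Its failure event adds at most $T\delta=1$ to the expectation, and hence

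$$\mathbb E\sum_{t=1}^T\pi_{i,t}\,d_{i,t}^2\{d_{i,t}\ge\varepsilon\}\le\frac\Gamma{\varepsilon^2}\qquad\text{for all }\varepsilon\in(0,1]. \tag{13}$$

Now fix a round and omit $t$. Let $\widehat H_i$ and $\widehat A_i$ be the quantities (3) computed from the estimates. Put

$$\overline c_i=c_i+\sum_{k\in\mathrm{child}(i)}c_k,\qquad X_i=\overline c_id_i+p_i\sum_{k\in\mathrm{child}(i)}X_k .$$

When $p$ is replaced by $\widehat p$, the first argument of the minimum in (3) changes by $c_i(\widehat p_i-p_i)$. The second changes by

$$(\widehat p_i-p_i)\Big(\sum_k\widehat H_k-c_i\Big)+p_i\sum_k(\widehat H_k-H_k).$$

Since $0\le\widehat H_k\le c_k$, induction from the leaves shows that both changes are at most $X_i$ in absolute value. Thus $|\widehat H_i-H_i|\le X_i$ and $|\widehat A_i-A_i|\le2X_i$.

Unrolling gives $X_i=\sum_{j\in\mathrm{sub}(i)}\pi_{j|i}\,\overline c_jd_j$, where $\pi_{j|i}$ is the product of the $p_l$ over $l\in\mathrm{anc}(j)\cap\mathrm{sub}(i)$. Note that $\pi_i\pi_{j|i}=\pi_j$ and $\sum_{j\in\mathrm{sub}(i)}\overline c_j\le2C_i$.

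Consider the term of node $i$ in Lemma 3. If $|A_i|<\Delta_i$, it is at most $\pi_i\Delta_i$. Suppose instead that $|A_i|\ge\Delta_i$ and that the term is nonzero. Then $\{\widehat A_i\ge0\}\ne\{A_i\ge0\}$, so $|A_i|\le2X_i$. With $\varepsilon=\Delta_i/(8C_i)$, the nodes having $d_j<\varepsilon$ contribute at most $4C_i\varepsilon\le|A_i|/2$ to $2X_i$. Therefore

$$\pi_i|A_i|\le\frac4\varepsilon\sum_{j\in\mathrm{sub}(i)}\overline c_j\,\pi_j\,d_j^2\{d_j\ge\varepsilon\}.$$

By (13), the expected sum of the right side over all rounds is at most $8C_i\Gamma/\varepsilon^3=2^{12}\Gamma C_i^4/\Delta_i^3$. Summing over $i$ proves the theorem. □

## 7. Lower bounds

In this section the taxonomy is one node of unit cost, and the $\boldsymbol f$'s denote distinct vectors of an orthonormal family. We first show that the one-node rate in Remark 6 has the right dependence on $B$, $\Delta$, and $T$.

**Theorem 12** *Let $\sigma$ be linear with $B=1$, or logistic with $B\ge1$. Let $0<\Delta\le1/4$ and $T\ge(B^2/\Delta^4)^4$. For every learner, possibly randomized, there are a vector $\boldsymbol u$ with $\|\boldsymbol u\|\le B$ and a fixed sequence of unit vectors with $|\boldsymbol u^\top\boldsymbol x_t|=\Delta$ such that $\mathrm{Reg}_T\ge10^{-4}B^2\Delta^{-3}\ln T$.*

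**Proof.** Let

$$J=\Big\lfloor\frac{B^2}{10\Delta^2}\Big\rfloor,\qquad n=\lfloor\sqrt T\rfloor,\qquad q=\Big\lfloor\frac{\ln(n/2)}{6\Delta^2}\Big\rfloor .$$

The assumptions give $J\ge B^2/(20\Delta^2)$, $q\ge\ln T/(36\Delta^2)$, and $Jnq\le T$. For each $b\le J$ and $i\le n$, present the instance $\boldsymbol x_{b,i}=(\boldsymbol f_0+\boldsymbol f_{b,i})/\sqrt2$ exactly $q$ times. Any remaining rounds repeat the last instance and add nonnegative regret.

Draw $I_1,\dots,I_J$ independently, with $I_b=0$ with probability $1/2$ and $I_b$ uniform on $\{1,\dots,n\}$ otherwise. Set

$$\boldsymbol u=\sqrt2\,\Delta\Big(-\boldsymbol f_0+2\sum_{b\,:\,I_b\ne0}\boldsymbol f_{b,I_b}\Big).$$

Then $\|\boldsymbol u\|^2\le10J\Delta^2\le B^2$. The margin of $\boldsymbol x_{b,i}$ is $\Delta$ if $I_b=i$, and $-\Delta$ otherwise.

Fix one of the first $Jnq$ rounds, say with instance $\boldsymbol x_{b,i}$, and condition on all $I_{b'}$ with $b'\ne b$. Let $a$ and $a'$ be the probabilities of predicting 1 given $I_b=0$ and given $I_b=i$. Up to this round, the two label laws differ in at most $q$ coordinates. Each contributes a Kullback–Leibler divergence of

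$$(2\sigma(\Delta)-1)\ln\frac{\sigma(\Delta)}{\sigma(-\Delta)}\le3\Delta^2 .$$

By data processing, $a'\ln(1/a)-\ln2\le\frac12\ln(n/2)$. So $a'\ge1/2$ implies $a\ge1/(2n)$. In every case, the learner disagrees with the Bayes classifier with probability at least

$$\frac a2+\frac{1-a'}{2n}\ge\frac1{4n}.$$

Each disagreement costs $2\sigma(\Delta)-1\ge\Delta/3$. The regret averaged over $\boldsymbol u$ is thus at least $Jq\Delta/12\ge B^2\ln T/(8640\Delta^3)$. □

Next we show that retuning least squares would not have sufficed. For $\lambda>0$, let $\mathrm{RLS}_\lambda$ predict $\{\boldsymbol w_t^\top\boldsymbol x_t\ge0\}$, where

$$\boldsymbol w_t=\Big(\lambda I+\sum_{s<t}\boldsymbol x_s\boldsymbol x_s^\top\Big)^{-1}\sum_{s<t}(2V_s-1)\boldsymbol x_s .$$

Adding $\boldsymbol x_t\boldsymbol x_t^\top$ to the matrix does not change the sign of the prediction. So $\lambda=1$ gives the node classifier of H-RLS, with labels coded as $\pm1$.

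**Theorem 13** *Let $\sigma$ be linear. For all sufficiently large $T$ and every $\lambda>0$, there are a unit vector $\boldsymbol u$ and an adaptive adversary with $|\boldsymbol u^\top\boldsymbol x_t|\ge1/\sqrt{10}$ against which $\mathrm{RLS}_\lambda$ has regret $\Omega(T^{1/3})$. For $\lambda=1$ the regret is $\Omega(T)$.*

**Proof.** For a unit vector $\boldsymbol z\perp\boldsymbol f_0$, a *$\boldsymbol z$-pair* is the instance $(\boldsymbol f_0+\boldsymbol z)/\sqrt2$ followed by $(\boldsymbol f_0-\boldsymbol z)/\sqrt2$. It adds $\boldsymbol f_0\boldsymbol f_0^\top+\boldsymbol z\boldsymbol z^\top$ to the matrix, so between pairs $\boldsymbol f_0$ is an eigenvector. Write $w_i$ for the coordinate of the current weight vector along $\boldsymbol f_i$.

*Case $\lambda\le T^{1/3}$.* Take $\boldsymbol u=\boldsymbol f_0$ and use only pairs. Every margin is $1/\sqrt2$, and $|w_0|\le\sqrt2$ between pairs. A phase starts with $n=\lceil8(\lambda+1)^2\rceil$ pairs along fresh vectors $\boldsymbol f_i$. The two labels of a pair differ with probability $1/4$, and in that case $|w_i|=\sqrt2/(\lambda+1)$.

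With probability at least $1/2$, this happens for at least $\lfloor n/4\rfloor>(\lambda+1)^2$ pairs. The projection $\boldsymbol w'$ of the weight vector on the fresh coordinates then has norm greater than $\sqrt2$. End the phase with the pair $\boldsymbol z=-\boldsymbol w'/\|\boldsymbol w'\|$, whose first instance is predicted 0. So each phase of at most $2n+2$ rounds has regret at least $1/(2\sqrt2)$, for a total of $\Omega(T/(\lambda+1)^2)$.

*Case $\lambda>T^{1/3}$.* Take $\boldsymbol u=(\boldsymbol f_0-2\boldsymbol f_1)/\sqrt5$. Present $\boldsymbol f_0$ for $n=\lfloor T/2\rfloor$ rounds, and then $\boldsymbol f_1$-pairs. With probability at least $1/2$, the first $n$ signed labels add up to at least $n/3$. In that case, after $j\le T^{1/3}/20$ pairs,

$$w_0\ge\frac{n}{4(\lambda+2n)}\ge\frac{\min(\lambda,n)}{12\lambda}>\frac{\sqrt2\,j}\lambda\ge|w_1| .$$

The next instance is therefore predicted 1, although its margin is $-1/\sqrt{10}$. This happens $\Omega(T^{1/3})$ times. □

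## 8. Conclusions and open problems

Under linear or logistic label noise, a margin is enough for logarithmic regret in polynomial time. No condition on the spectrum of the data is needed, the adversary may be adaptive, and the reference may be the Bayes optimal hierarchical classifier. For one node the rate is optimal. On low-dimensional data, spectral bounds such as (1) can still be smaller.

Several questions remain. We have not shown that the dependence on the subtree costs $C_i$ in Theorem 5 is optimal, or that the extra logarithm for links with $m=2$ is needed. The constants were chosen for ease of proof, and we make no claim about practical performance. PROBE must also know the link, and it keeps probes for every past instance. It would be useful to know whether a smooth link can be learned along the way, and how many probes can be discarded without losing the rate.

## Appendix

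We prove here Lemmas 2, 10, and 11.

### Proof of Lemma 2

For the linear link, take $\omega=1$, $r=2v-1-\widehat\theta$, and $g=e$. All three conditions are immediate.

In the other cases, let $p=\sigma(\theta)$, $\widehat p=\sigma(\widehat\theta)$, and $\zeta=\varphi(\theta)-\varphi(\widehat\theta)$. Take

$$\omega=|v-\widehat p|,\qquad r=\frac{2(v-\widehat p)}{\varphi'(\widehat\theta)},\qquad g=\frac{\widetilde g}{\varphi'(\widehat\theta)},\quad\text{where }\widetilde g=2\tanh(\zeta/2).$$

We have $\overline\omega=p(1-\widehat p)+(1-p)\widehat p$ and $p-\widehat p=p(1-\widehat p)-(1-p)\widehat p$. The ratio of the two products is $\exp(\zeta)$, so $p-\widehat p=\overline\omega\tanh(\zeta/2)$. This gives (R1), and (R3) with constant $Q$. Also $|g|\le2$, $ge\ge0$, and $|g|\le|\zeta|\le Q|e|$.

If $|\widetilde g|\le1$, the power series of $\zeta=2\operatorname{artanh}(\widetilde g/2)$ gives

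$$|\zeta-\widetilde g|\le\frac{|\widetilde g|^3/12}{1-\widetilde g^2/4}\le\frac{|\widetilde g|^3}9 .$$

For the logistic link, $Q=1$, $\zeta=e$, and $\widetilde g=g$, so this proves $(1,3)$-regularity.

In general, $|g|\le1/Q$ implies $|\widetilde g|\le1$, and hence $|e|\le|\zeta|\le2Q|g|$. Therefore

$$|e-g|\le|\varphi'(\widehat\theta)e-\zeta|+|\zeta-\widetilde g|\le\frac Q2e^2+\frac{Q^2}9g^2\le3Q^3g^2. \qquad\square$$

### Proof of Lemma 10

In round $t$ the total capital $\sum_jW_{j,t}$ changes by $\Phi_t(\widehat\theta_t)r_t$. By (R1), the conditional mean of this change is $\Phi_t(\widehat\theta_t)\,\overline\omega_tg_t$. If $|a_t|\le B$, then $\Phi_t(\widehat\theta_t)=0$. If $a_t>B$, then $\widehat\theta_t=B$, so $\Phi_t(\widehat\theta_t)>0$ and $e_t\le0$, and (R2) gives $g_t\le0$. The case $a_t<-B$ is symmetric. So the total capital is a nonnegative supermartingale starting at $M$.

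Next let $W'_{j,n+1}=\prod_{t\le n}\big(1+b_{j,t}(\omega_tg_t-r_t)\big)$. Both $b_{j,t}$ and $g_t$ are determined before $V_t$ is drawn. By (R1),

$$\mathbb E_t(\omega_tg_t-r_t)=0\qquad\text{and}\qquad|b_{j,t}(\omega_tg_t-r_t)|\le4\omega_t|b_{j,t}|\le\tfrac12 .$$

So $\sum_jW'_{j,n}$ is a nonnegative martingale starting at $M$.

By Ville's maximal inequality, with probability at least $1-2\delta/3$ neither sum ever exceeds $3M/\delta$. On that event we apply $\ln(1+a)\ge a-a^2$, valid for $a\ge-1/2$, to get

$$L\ge\ln W_{j,n+1}+\ln W'_{j,n+1}\ge\sum_{t\le n}\Big(\omega_tb_{j,t}g_t-(4+16)\,\omega_t^2b_{j,t}^2\Big).$$

Since $\omega_t^2\le\omega_t$, this gives (4).

For (5), let $Z_t=\frac14\omega_tg_t^2\{|g_t|\ge\rho_k\}\in[0,1]$. On $[0,1]$ we have $\exp(-a)\le1-a/2$, so $\mathbb E_t\exp(-Z_t)\le\exp(-\frac12\mathbb E_tZ_t)$. Hence $\exp\big(\sum_t(\frac12\mathbb E_tZ_t-Z_t)\big)$ has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

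$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2\ln(3K/\delta)\qquad\text{for all }k.$$

Multiplying by 4 gives (5). □

### Proof of Lemma 11

Let $\boldsymbol v_t=\boldsymbol u-\boldsymbol w_t$. Then

$$\boldsymbol v_1=\boldsymbol u,\qquad\boldsymbol v_{t+1}=\boldsymbol v_t-\eta\omega_t\xi_t\boldsymbol x_t,\qquad\boldsymbol v_t^\top\boldsymbol x_t=e_t+\xi_t .$$

As in the standard analysis of gradient descent (Cesa-Bianchi et al., 1996),

$$\|\boldsymbol v_{t+1}\|^2\le\|\boldsymbol v_t\|^2-2\eta\omega_t\xi_te_t-\eta(2-\eta)\omega_t\xi_t^2 .$$

Summing over $t\le n$, dividing by $2\eta$, and using $\eta\le1/2$ proves (9).

For (8), let $P_t=I-\eta\omega_t\boldsymbol x_t\boldsymbol x_t^\top$. Define the backward pass by

$$\boldsymbol q_n=\boldsymbol 0,\qquad\boldsymbol q_{t-1}=P_t\boldsymbol q_t+\eta\omega_tg_t\boldsymbol x_t .$$

Unrolling gives $\boldsymbol q_s=\eta\sum_{s<t\le n}\omega_tg_t\,P_{s+1}\cdots P_{t-1}\boldsymbol x_t$. The $P_t$ are self-adjoint and $\boldsymbol z_{s,t}=P_{t-1}\cdots P_{s+1}\boldsymbol x_s$, so $\boldsymbol x_s^\top\boldsymbol q_s=\nu_s$. Consequently

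$$\boldsymbol q_{t-1}-\boldsymbol q_t=\eta\omega_t\beta_t\boldsymbol x_t .$$

This has two consequences. First, $\|\boldsymbol q_{t-1}\|^2-\|\boldsymbol q_t\|^2\le2\eta\omega_t\beta_t\nu_t+\eta^2\omega_t\beta_t^2$, and summing gives

$$\|\boldsymbol q_0\|^2\le2\eta\langle\beta,\nu\rangle+\eta^2\|\beta\|_\omega^2 .$$

Second, the inner product of the two passes telescopes:

$$\begin{aligned}\boldsymbol v_t^\top\boldsymbol q_{t-1}-\boldsymbol v_{t+1}^\top\boldsymbol q_t&=\boldsymbol v_t^\top(\boldsymbol q_{t-1}-\boldsymbol q_t)+(\boldsymbol v_t-\boldsymbol v_{t+1})^\top\boldsymbol q_t\\&=\eta\omega_t\big(\beta_t(e_t+\xi_t)+\xi_t\nu_t\big)\\&=\eta\omega_t(\beta_te_t+\xi_tg_t).\end{aligned}$$

Summing over $t\le n$ and using the first consequence,

$$\langle\beta,e\rangle+\langle\xi,g\rangle=\frac{\boldsymbol u^\top\boldsymbol q_0}\eta\le\frac{B^2+\|\boldsymbol q_0\|^2}{2\eta}\le\frac{B^2}{2\eta}+\langle\beta,\nu\rangle+\frac\eta2\|\beta\|_\omega^2 .$$

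Rearranging gives (8). □
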